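# Polynomial-Time Outlier Hypothesis Testing with the Sanov Exponents of Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-complexity tests for outlier hypothesis testing, such as the MMD tests of Zhu and Zhou (2026), give up detection performance to avoid searching over all outlier sets. We ask whether any error exponent has to be given up. Consider $M$ sequences, one nominal distribution, one anomalous distribution, and any fixed decision rule acting on the empirical distributions. We construct a new test that calls the rule polynomially many times in $M$, always on artificial inputs with at most nine distinct distributions. On such inputs, exhaustive search with a symmetric score needs only polynomially many score evaluations.

When the number of outliers is known, the new test attains the rule's Sanov exponent, i.e., the exponent guaranteed by the large-deviations upper bound. When the number is unknown, the total error and false alarm Sanov exponents are attained without loss. Alternatively, those of misclassification, false reject and false alarm are attained simultaneously within a factor $1+\varepsilon$, using $(M/\varepsilon)^{O(1)}$ calls. For joint MMD and kernel two-means search with the Gaussian kernel, we prove that the Sanov exponents are the true exponents for every pair of densities. An example shows that the gain over the low-complexity tests of Zhu and Zhou can be a factor of order $M$.

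## I. Introduction

In outlier hypothesis testing (OHT), a minority of $M$ observed sequences follow an anomalous distribution $f_{\rm A}$, and the others follow a nominal distribution $f_{\rm N}$. The minority must be found although neither distribution is known.

For discrete sequences, Li, Nitinawarat and Veeravalli [1] and Zhou, Wei and Hero [2] analyzed generalized likelihood tests. For continuous sequences, Zou *et al.* [3] used the maximum mean discrepancy (MMD), and Zhu and Zhou [4] proposed a joint MMD test. The tests in [1], [2], [4] score every candidate outlier set, and there can be exponentially many such sets.

Faster tests based on clustering were given by Bu, Zou and Veeravalli [5], by Diao, Wang and Zhou [6], and, for continuous sequences, by Zhu and Zhou [7]. They are exponentially consistent, but they are not shown to match exhaustive search, and [6], [7] describe them as trading performance for complexity. Geiger *et al.* [8] efficiently attain the optimal exponent on finite alphabets when $M$ grows faster than the sample size and the number of outliers is known and $o(M)$. These results leave open whether the tradeoff is necessary for a given $M$.

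Our starting point is a feature of the tests in [7]: a single observed sequence stands in for a whole class. We observe that, if the right sequence is used, filling its class with copies of it cannot increase the large-deviations cost of the data. Exhaustive search therefore remains reliable on the modified data, where it is also fast. This leads to a reduction that applies to every decision rule on empirical distributions that does not depend on the sample size.

For a known number of outliers, the reduction retains the rule's Sanov exponent (Theorem 1). For an unknown number, it retains the total error and false alarm Sanov exponents exactly, or all three separate ones within any factor $1+\varepsilon$ (Theorem 2). For the Gaussian-kernel searches of Section II-C and arbitrary densities, these are the true exponents (Proposition 1). The comparison is then with the actual performance of exhaustive search, rather than with the concentration bounds of [4], [7].

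Several ingredients have precedents. Reasoning with divergence balls goes back to Hoeffding [9]. Seeding cluster centers from a few data points [10], solving hard problems on stable instances [11], and selecting by pairwise contests [12] are familiar ideas. Our second algorithm combines Carathéodory compression, as used for coresets [13], with the backward induction that turns a communication protocol into a circuit [14], [15]. To our knowledge, the reduction itself is new.

## II. Basics

### Notation

Let $[a:b]=\{a,\dots,b\}$ and $[a]=[1:a]$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the KL divergence. The alphabet $\mathcal X$ is a Polish space, such as $\mathbb R$ or a finite set. The set $\mathcal P$ of distributions on $\mathcal X$ carries the weak topology, and $\operatorname{cl}$ denotes closure. For $\mathbf V=(V_1,\dots,V_M)\in\mathcal P^M$, let $\bar V_{\mathcal C}$ be the average of $V_k$ over $k\in\mathcal C$. We write $e_k$ for the $k$-th unit vector, $\mathbf 1_{\mathcal C}$ for the indicator vector of $\mathcal C$, and $\mathbf 1$ for the all-one vector.

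### A. Problem Formulation

Let $M\ge3$, and let $\mathcal S_t$ be the family of $t$-element subsets of $[M]$. Under $\mathbb P_{\mathcal B}$, we observe $M$ independent sequences of length $n$. Sequence $k$ is i.i.d. from $P_k$, where $P_k=f_{\rm A}$ for $k\in\mathcal B$ and $P_k=f_{\rm N}$ otherwise. Let $\hat{\mathbf V}^n$ be the tuple of empirical distributions.

A *rule* is a Borel map $\phi$ from $\mathcal P^M$ to subsets of $[M]$ that does not depend on $n$. The associated test returns $\phi(\hat{\mathbf V}^n)$.

*1) Case of Known Number of Outliers:* Here $1\le s<M/2$ is given, and both $\mathcal B$ and the output lie in $\mathcal S_s$. The misclassifying outputs form the set $\mathcal E_\beta(\mathcal B)=\mathcal S_s\setminus\{\mathcal B\}$.

*2) Case of Unknown Number of Outliers:* Here $1\le T<M/2$ is given and $\mathcal S=\bigcup_{t\in[T]}\mathcal S_t$. Both $\mathcal B$ and the output lie in $\mathcal S\cup\{\emptyset\}$, where $\emptyset$ is the null hypothesis. Misclassification, false reject and false alarm correspond to
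$$
\mathcal E_\beta(\mathcal B)=\mathcal S\setminus\{\mathcal B\},\qquad \mathcal E_\zeta(\mathcal B)=\{\emptyset\}\quad(\mathcal B\in\mathcal S),\qquad \mathcal E_{\rm FA}(\emptyset)=\mathcal S .
$$

In both cases, the exponent of error type $x$ with $t$ outliers is
$$
E^t_x(\phi)=\min_{\mathcal B\in\mathcal S_t}\liminf_{n\to\infty}-\frac1n\log\mathbb P_{\mathcal B}\{\phi(\hat{\mathbf V}^n)\in\mathcal E_x(\mathcal B)\}.
$$
The dependence on $(f_{\rm N},f_{\rm A})$ is suppressed. For false alarm, $t=0$ and we omit the superscript.

Let $I_{\mathcal B}(\mathbf V)=\sum_kD(V_k\|P_k)$. The *Sanov exponent* is
$$
F^t_x(\phi)=\min_{\mathcal B\in\mathcal S_t}\inf\big\{I_{\mathcal B}(\mathbf V):\mathbf V\in\operatorname{cl}\phi^{-1}(\mathcal E_x(\mathcal B))\big\}. \tag{1}
$$
Sanov's theorem (Lemma 1) gives $E_x^t\ge F_x^t$. Any bound obtained by minimizing $I_{\mathcal B}$ over closed sets containing the error regions is at most $F_x^t$.

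### B. MMD Metric

On $\mathbb R$, let $\kappa(x,y)=\exp(-(x-y)^2/(2\sigma_0^2))$ be the Gaussian kernel, with reproducing kernel Hilbert space $\mathcal H$. Set
$$
\mu(V)=\int\kappa(\cdot,y)\,dV(y),\qquad \mathrm{MMD}^2(V,W)=\|\mu(V)-\mu(W)\|^2 .
$$
The Gram matrix $\Gamma(\mathbf V)=(\langle\mu(V_k),\mu(V_l)\rangle)_{k,l}$ is continuous in $\mathbf V$. Computing $\Gamma(\hat{\mathbf V}^n)$ takes $O(M^2n^2)$ operations, where we count arithmetic operations and kernel evaluations. The squared MMD between any two mixtures of the $V_k$ is linear in $\Gamma$. On samples of size at least $n$, the unbiased estimator used in [4], [7] differs from the plug-in value by $O(1/n)$, uniformly in the data.

### C. Exhaustive Search

A score $G_{\mathcal C}(\mathbf V)$ is *symmetric* if it is unchanged when the same permutation is applied to $\mathcal C$ and $\mathbf V$. For each admissible size $t\geq1$, a *search rule* finds the smallest symmetric score over $\mathcal S_t$, the second smallest score $h_t$, and the lexicographically first minimizer. A polynomial-time decision then returns one of these minimizers or $\emptyset$.

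On a finite alphabet, the generalized likelihood test of [1] for known $s$ is an example. On $\mathbb R$, we consider the joint MMD score of [4, Eq. (9)], written for sets, and the kernel two-means score:
$$
G^{\rm J}_{\mathcal C}=\max_{j\notin\mathcal C}\mathrm{MMD}^2(V_j,\bar V_{\mathcal C^c\setminus\{j\}}),
$$
$$
G^{\rm K}_{\mathcal C}=\sum_{i\in\mathcal C}\mathrm{MMD}^2(V_i,\bar V_{\mathcal C})+\sum_{j\notin\mathcal C}\mathrm{MMD}^2(V_j,\bar V_{\mathcal C^c}).
$$
Fix $\lambda>0$. The *MMD search rules* are the following.

- **(a)** With either score, return the first minimizer over $\mathcal S_s$.
- **(b)** With either score, choose $t\in[0:T]$ as a polynomial-time function of the indicators of $h_u>\lambda$, $u\in[T]$. Return the first minimizer over $\mathcal S_t$, or $\emptyset$ if $t=0$. For $T=1$, this includes [4, Eq. (12)].
- **(c)** Return $\emptyset$ if $\max_{k,l}\mathrm{MMD}^2(V_k,V_l)\le\lambda$. Otherwise return the first minimizer of $G^{\rm K}$ over $\mathcal S$. This is the detection phase of [7, Algorithm 2] followed by exhaustive clustering.

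**Proposition 1.** *Let $f_{\rm N}$ and $f_{\rm A}$ have Lebesgue densities, and let $\phi$ be an MMD search rule with the Gaussian kernel. Then $E_x^t(\phi)=F_x^t(\phi)$ for every error type and admissible $t$. Using unbiased MMD estimates in $\phi$ does not increase these exponents.*

The proof is in Appendix C.

## III. Main Results

### A. Main Results for the Known Number of Outliers

#### 1) Test Design and Asymptotic Intuition

Algorithm 1 accesses the data only through calls to the given rule $\phi$.

> **Algorithm 1: Copy, sort and pool**
>
> **Input:** $\mathbf V=\hat{\mathbf V}^n$, the number $s$, and a rule $\phi$.
>
> 1. For each ordered pair $i\ne j$, run merge sort on $[M]$. When $k$ and $l$ are compared, put $k$ first if and only if
> $$\phi(\underbrace{V_i,\dots,V_i}_{s-1},V_k,V_l,\underbrace{V_j,\dots,V_j}_{M-s-1})=[s].\tag{2}$$
> Add the set of the first $s$ indices to a list of candidates.
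> 2. Let $\mathcal C$ be the first candidate. For each later candidate $\mathcal D$, form $\mathbf W$ by replacing every $V_k$ with the average over its cell in the partition
> $$\mathcal C\cap\mathcal D,\quad\mathcal C\setminus\mathcal D,\quad\mathcal D\setminus\mathcal C,\quad(\mathcal C\cup\mathcal D)^c .$$
> If $\phi(\mathbf W)=\mathcal D$, set $\mathcal C\leftarrow\mathcal D$.
> 3. Return $\mathcal C$.

Think of $D(V_k\|P_k)$ as the cost of sequence $k$. The rule $\phi$ is correct on every tuple whose total cost is below its Sanov exponent. Suppose the data form such a tuple.

One of the pairs $(i,j)$ consists of the cheapest outlier and the cheapest nominal sequence. For that pair, the tuple in (2) costs no more than the data whenever $k$ and $l$ belong to different classes. All comparisons across classes are then correct, so the true set is a candidate. By convexity, averaging within classes does not increase the cost either. Hence the true set wins every contest in Step 2.

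#### 2) Theoretical Results and Discussions

**Theorem 1.** *Let $\phi$ be any rule with values in $\mathcal S_s$, and let $\Psi$ be Algorithm 1. Then $\Psi$ makes $O(M^3\log M)$ calls to $\phi$, each on a tuple with at most four distinct entries. For every $(f_{\rm N},f_{\rm A})$,*
$$
E^s_\beta(\Psi)\ge F^s_\beta(\Psi)\ge F^s_\beta(\phi).
$$
*For a search rule, each call needs at most $(M+1)^4$ score evaluations. For MMD search rule (a), $\Psi$ takes $O(M^2n^2+M^6)$ operations, and $E^s_\beta(\Psi)\ge E^s_\beta(\phi)$ for every pair of densities.*

The proof is in Appendix A.

A single test $\Psi$ achieves the bound for all pairs of distributions, and the exponent of $\phi$ need not be known. On a finite alphabet, the generalized likelihood score is continuous. Theorem 1 therefore also attains the variational exponent of [1, Theorem 9] for identically distributed outliers, for every $M$ and $s$.

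The test does not solve the underlying optimization problem; two-means clustering, for example, is NP-hard [16]. It may disagree with $\phi$, but the probability of disagreement decays at least at the Sanov exponent of $\phi$.

Nor does the test wait until $n$ is so large that exhaustive search becomes affordable. Its list of possible calls does not depend on $n$. On a finite alphabet, the method of types and Theorem 1 bound its error probability by $(n+1)^{M|\mathcal X|}e^{-nF^s_\beta(\phi)}$ for every $n$.

### B. Main Results for the Unknown Number of Outliers

#### 1) Test Design and Asymptotic Intuition

Algorithm 1 has a direct extension, which we call $\Psi_0$. It runs Step 1 for every $s\in[T]$, adds $\emptyset$ to the candidates, and then runs Steps 2 and 3.

Retaining the three exponents separately is harder. Suppose, for instance, that the false reject exponent exceeds the misclassification exponent. The test must then avoid rejection on data so atypical that $\phi$ no longer identifies the outliers, and the sorting argument fails. We instead compress the data one sequence at a time, in a way that can serve three different explanations of the data at once.

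Fix $\varepsilon\in(0,1]$ and $L=\lceil3M^2/\varepsilon\rceil$. Let $\mathcal Q$ be the set of probability vectors on $[M]$ with at most four nonzero entries, all multiples of $1/L$. For a row-stochastic matrix $A$, write $(A\mathbf V)_l=\sum_kA_{lk}V_k$.

A *summary* of level $m\in[0:M-1]$ is a list $\sigma$ of at most eight blocks $(w_b,q_b)$. Here $q_b\in\mathcal Q$, and the $w_b$ are positive integers with sum $m$. The $M\times M$ matrix $A_\sigma$ has $w_1$ rows equal to $q_1$, then $w_2$ rows equal to $q_2$, and so on, followed by the rows $e_{m+1},\dots,e_M$. The only summary of level $0$ is the empty list, whose matrix is the identity.

For $m<M-1$, let $\sigma^+$ be $\sigma$ with the block $(1,e_{m+1})$ appended. If $\sigma^+$ has at most eight blocks, it is the only *child* of $\sigma$. If it has nine blocks, we use the following terms.

- A *child* is obtained by replacing two blocks $b\neq b'$ of $\sigma^+$ with one block $(w_b+w_{b'},q)$, where $q\in\mathcal Q$ is supported in $\operatorname{supp}q_b\cup\operatorname{supp}q_{b'}$.
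- A *profile* is a pair $(\chi,c)$ with $\chi\in\{0,1\}^9$ and $c\in\{0,1/L,\dots,1\}^{\mathcal J}$, where $\mathcal J$ is the union of the nine supports. It is a guess of the classes of the blocks and the costs of their sequences.
- A child *suits* a profile if $\chi_b=\chi_{b'}$ and
$$
(w_b+w_{b'})\,q\cdot c\le w_b\,q_b\cdot c+w_{b'}\,q_{b'}\cdot c+3M/L. \tag{3}
$$

> **Algorithm 2: Backward labeling**
>
> **Input:** $\mathbf V=\hat{\mathbf V}^n$, an accuracy $\varepsilon$, and a rule $\phi$.
>
> 1. For each $k\in[M]$, let $\mathbf V^{(k)}$ be $\mathbf V$ with entries $k$ and $M$ exchanged, and do the following.
>    - For each summary $\sigma$ of level $M-1$, compute $\phi(A_\sigma\mathbf V^{(k)})$. Label $\sigma$ by $\mathsf{null}$ if this set is empty, by $\mathsf{in}$ if it contains $M$, and by $\mathsf{out}$ otherwise.
>    - For $m=M-2,\dots,0$, label each summary $\sigma$ of level $m$. If $\sigma^+$ has at most eight blocks, copy its label. Otherwise, use the first label $a$ such that every profile is suited by some child labeled $a$.
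>    - Let $a_k$ be the label of the empty summary.
> 2. If some $a_k$ is $\mathsf{null}$, return $\emptyset$.
> 3. Otherwise let $\mathcal C=\{k:a_k=\mathsf{in}\}$. Return $\mathcal C$ if $\mathcal C\in\mathcal S$, and return $\{1\}$ if not.

Lemma 4 shows that the required label always exists. Whatever the true hypothesis is, one can then descend from the empty summary to a call of $\phi$ with the same label. The descent never mixes the two classes and barely increases the cost. A wrong label therefore yields an error of the same type by $\phi$, at almost the same cost.

#### 2) Theoretical Results and Discussions

**Theorem 2.** *Let $\phi$ be any rule with values in $\mathcal S\cup\{\emptyset\}$. The following hold for every $(f_{\rm N},f_{\rm A})$ and $t\in[T]$.*

*(i) The test $\Psi_0$ makes $O(M^4\log M)$ calls, each on a tuple with at most four distinct entries, and*
$$
\min\{E^t_\beta(\Psi_0),E^t_\zeta(\Psi_0)\}\ge\min\{F^t_\beta(\phi),F^t_\zeta(\phi)\},\qquad E_{\rm FA}(\Psi_0)\ge F_{\rm FA}(\phi).
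$$

*(ii) For $\varepsilon\in(0,1]$, Algorithm 2, denoted $\Psi_\varepsilon$, uses $(M/\varepsilon)^{O(1)}$ calls and labeling operations. Each call is on a tuple with at most nine distinct entries, and*
$$
E^t_\beta(\Psi_\varepsilon)\ge\frac{F^t_\beta(\phi)}{1+\varepsilon},\qquad
E^t_\zeta(\Psi_\varepsilon)\ge\frac{F^t_\zeta(\phi)}{1+\varepsilon},\qquad
E_{\rm FA}(\Psi_\varepsilon)\ge\frac{F_{\rm FA}(\phi)}{1+\varepsilon}.
$$

*For a search rule, each call needs at most $(M+1)^9$ score evaluations. For MMD search rules (b) and (c), the two tests take $O(M^2n^2)+M^{O(1)}$ and $O(M^2n^2)+(M/\varepsilon)^{O(1)}$ operations, respectively. For these rules and any pair of densities, $F$ may be replaced by $E$ throughout.*

The proof is in Appendix B. The degrees of the polynomials are absolute constants, so they do not depend on $T$.

Part (i) concerns the total error under each non-null hypothesis, which is the criterion used in [7] to measure the penalty for not knowing the number of outliers. Part (ii) shows that the entire three-way tradeoff of an MMD search rule can be approached in polynomial time. Thus any penalty that these rules incur for not knowing the number of outliers need not be enlarged by requiring polynomial complexity.

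## IV. Numerical Example

We compare the tests with those of [7] on an example that can be evaluated analytically. Take $\sigma_0=1$ and $M=3s$, with $3\le s\le T$. Let $f_{\rm A}$ be uniform on $[-\delta,\delta]$, and let $f_{\rm N}$ be uniform on the two intervals of radius $\delta$ around $\pm1/2$. Let $f_+$ be $f_{\rm N}$ conditioned on the positive interval. As $\delta\to0$,
$$
\begin{aligned}
\mathrm{MMD}^2(f_{\rm N},f_{\rm A})&\to\tfrac32+\tfrac12e^{-1/2}-2e^{-1/8}\approx0.0383,\\
\mathrm{MMD}^2(f_+,f_{\rm N})&\to\tfrac12(1-e^{-1/2})\approx0.1967,\\
\mathrm{MMD}^2(f_+,f_{\rm A})&\to2-2e^{-1/8}\approx0.2350 .
\end{aligned}\tag{4}
$$

**Proposition 2.** *There are $\delta,\gamma>0$, independent of $M$, such that the following hold in this example for $0<\lambda<0.19$.*

*(i) Algorithm 1 of [7], with any number of iterations, and Algorithm 2 of [7] have misclassification exponents at most $\log2$.*

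*(ii) Rule (a) with score $G^{\rm K}$ and rule (c) satisfy $F^s_\beta\ge\gamma M$.*

The proof is in Appendix D.

One nominal sequence with only positive samples misleads both tests in [7]. In contrast, $\Psi$ and $\Psi_\varepsilon$ built from the rules in (ii) have misclassification exponents at least $\gamma M$ and $\gamma M/(1+\varepsilon)$. The constant $\gamma$ in our proof is small, so the example only shows that the gain is unbounded as $M$ grows.

## V. Conclusion

With one nominal and one anomalous distribution, the Sanov exponents of a search rule can be retained with polynomially many score evaluations. There is no loss for total error and false alarm, and an arbitrarily small loss when all three error types are controlled separately. For the Gaussian-kernel MMD search rules and arbitrary densities, the same holds for the true exponents.

The polynomial degree of Algorithm 2 is very large, so that algorithm is not practical. We also make no claim about short sequences. It remains open whether Theorem 2(ii) holds with $\varepsilon=0$ and polynomially many calls, and how few calls suffice in Theorem 1. Sequential tests, and outliers with unrelated distributions, are not covered by our theorems.

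## Appendix

### A. Proof of Theorem 1

We use Sanov's theorem on $\mathcal X^M$ [17, Sec. 6.2], contracted to the $M$ marginals.

**Lemma 1.** *For closed $\mathcal Z$ and open $\mathcal O$ in $\mathcal P^M$,*
$$
\liminf_n-\tfrac1n\log\mathbb P_{\mathcal B}\{\hat{\mathbf V}^n\in\mathcal Z\}\ge\inf_{\mathcal Z}I_{\mathcal B},\qquad
\limsup_n-\tfrac1n\log\mathbb P_{\mathcal B}\{\hat{\mathbf V}^n\in\mathcal O\}\le\inf_{\mathcal O}I_{\mathcal B}.
$$

Every call made by our algorithms has the form $\phi(A\mathbf V)$. The matrix $A$ belongs to a finite set $\mathcal A$ of row-stochastic matrices that does not depend on the data. The output is determined by the *table* $\tau(A)=\phi(A\mathbf V)$, $A\in\mathcal A$.

Say that $A$ *respects* $\mathcal B$ if exactly $|\mathcal B|$ of its rows are supported in $\mathcal B$ and all other rows are supported in $\mathcal B^c$. Let $A(\mathcal B)$ be the index set of the former rows.

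Call an algorithm *$\rho$-faithful* for error type $x$ if the following holds for every table $\tau$, every $\mathcal B$ to which $x$ applies, and every $c\in[0,\infty)^M$. If the output lies in $\mathcal E_x(\mathcal B)$, then some $A\in\mathcal A$ respects $\mathcal B$ and satisfies
$$
\mathbf 1^\top Ac\le\rho\,\mathbf 1^\top c,\qquad \tau(A)\in\mathcal E_x(A(\mathcal B)). \tag{5}
$$

**Lemma 2.** *If $\Psi$ is $\rho$-faithful for $x$, then $E_x^t(\Psi)\ge F_x^t(\Psi)\ge F_x^t(\phi)/\rho$.*

*Proof.* The first inequality follows from Lemma 1. For the second, fix $\mathcal B\in\mathcal S_t$. Let $\mathbf V_m\to\mathbf V$, with $\Psi(\mathbf V_m)\in\mathcal E_x(\mathcal B)$ and $I_{\mathcal B}(\mathbf V)<\infty$. There are finitely many tables, so after passing to a subsequence all $\mathbf V_m$ have the same table $\tau$.

Take $A$ from (5) with $c_k=D(V_k\|P_k)$. Then $\phi(A\mathbf V_m)\in\mathcal E_x(A(\mathcal B))$ and $A\mathbf V_m\to A\mathbf V$. Since $|A(\mathcal B)|=t$, definition (1) gives the first inequality in
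$$
F_x^t(\phi)\le I_{A(\mathcal B)}(A\mathbf V)\le\sum_{l,k}A_{lk}D(V_k\|P_k)\le\rho\,I_{\mathcal B}(\mathbf V).
$$
The second holds by convexity of $D(\cdot\|P)$, because each row mixes sequences of a single class. The third is (5). ∎

**Lemma 3.** *Suppose $[M]$ is partitioned into $p$ groups and $\mathbf W$ is constant on each group. Then a search rule can be evaluated at $\mathbf W$ with at most $(M+1)^p$ score evaluations.*

*Proof.* By symmetry, $G_{\mathcal C}(\mathbf W)$ depends only on how many elements $\mathcal C$ takes from each group. There are at most $(M+1)^p$ such count vectors. The lexicographically first set with given counts takes the first elements of each group. A count vector represents just one set exactly when every count is zero or the full group size. These facts determine the smallest score, the second smallest score and the first minimizer of each size. ∎

We now show that Algorithm 1 is $1$-faithful. Fix $\tau$, $\mathcal B$ and $c$. Suppose that
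$$
\tau(A)=A(\mathcal B)\quad\text{for every }A\in\mathcal A\text{ that respects }\mathcal B\text{ and has }\mathbf 1^\top Ac\le\mathbf 1^\top c. \tag{6}
$$
We must show that the output is $\mathcal B$.

*The true set is a candidate.* Let $i$ minimize $c$ on $\mathcal B$, and let $j$ minimize $c$ on $\mathcal B^c$. Suppose exactly one of $k,l$ lies in $\mathcal B$. The matrix of the call (2) respects $\mathcal B$, and
$$
(s-1)c_i+c_k+c_l+(M-s-1)c_j\le\mathbf 1^\top c .
$$
By (6), the answer is $[s]$ if $k\in\mathcal B$, and it is $[s-1]\cup\{s+1\}$ if $l\in\mathcal B$. In both cases the member of $\mathcal B$ is put first.

Now merge two lists in each of which members of $\mathcal B$ precede nonmembers. While a member remains, one is at the head of a list, so no nonmember is output. The merged list therefore has the same property, whatever the comparisons within a class return. By induction, the candidate for $(i,j)$ is $\mathcal B$.

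*The true set is selected.* If $\mathcal B\in\{\mathcal C,\mathcal D\}$ in Step 2, the averaging matrix is doubly stochastic, respects $\mathcal B$, and has $A(\mathcal B)=\mathcal B$. By (6), the answer is $\mathcal B$. Thus $\mathcal B$ becomes the current set when it is reached, and it is never displaced.

Lemma 2 now gives the exponent bound, and Proposition 1 gives the statement for densities.

*Complexity.* There are fewer than $M^2$ sorts, each with $O(M\log M)$ calls, and fewer than $M^2$ contests. Lemma 3 applies with $p\le4$.

For rule (a), the Gram matrix of the distinct entries is obtained from $\Gamma$ in $O(M^2)$ operations per call. Each count vector is then processed in $O(M)$ operations. The counts sum to $s$, so there are $O(M)$ count vectors in (2), where two groups are singletons, and $O(M^3)$ in Step 2. After $\Gamma$ is computed, the total is $O(M^6)$. ∎

### B. Proof of Theorem 2

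*Part (i).* Define the total error by $\mathcal E_{\rm tot}(\mathcal B)=(\mathcal S\cup\{\emptyset\})\setminus\{\mathcal B\}$, and assume (6). If $\mathcal B\neq\emptyset$, the sorting argument with $s=|\mathcal B|$ shows that $\mathcal B$ is a candidate. The set $\emptyset$ is always a candidate. The selection argument is unchanged, so $\Psi_0$ is $1$-faithful for the total error.

For $t\ge1$, we have $E^t_{\rm tot}=\min\{E^t_\beta,E^t_\zeta\}$ and $F^t_{\rm tot}=\min\{F^t_\beta,F^t_\zeta\}$. For $t=0$, the total error is the false alarm. Lemma 2 gives (i).

*Part (ii).* We first show that Algorithm 2 is well defined.

**Lemma 4.** *Suppose $\sigma^+$ has nine blocks. For any labeling of the children of $\sigma$ by three labels, there is a label $a$ such that every profile is suited by a child labeled $a$.*

*Proof.* Otherwise, for each label $a$, choose a profile $(\chi^a,c^a)$ that is suited by no child labeled $a$. The triples $(\chi^a_b)_a$ take at most eight values. Hence two of the nine blocks, say $b$ and $b'$, have the same triple. Let
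$$
\bar q=\frac{w_bq_b+w_{b'}q_{b'}}{w_b+w_{b'}} .
$$
The point $(\bar q\cdot c^a)_a\in\mathbb R^3$ lies in the convex hull of the points $(c^a_j)_a$, $j\in\operatorname{supp}\bar q$. By Carathéodory's theorem, it is a convex combination of at most four of them.

Round all but one of these weights down to multiples of $1/L$, and give the removed mass to the remaining weight. The removed mass is at most $3/L$, and costs lie in $[0,1]$. We obtain $q\in\mathcal Q$ with $q\cdot c^a\le\bar q\cdot c^a+3/L$ for all $a$.

Since $w_b+w_{b'}\le M$, the child that merges $b$ and $b'$ using $q$ suits all three profiles. This is a contradiction, whichever label that child has. ∎

Next we show that $\Psi_\varepsilon$ is $(1+\varepsilon)$-faithful for each error type. Fix $\tau$, $\mathcal B$ and $c$. We claim that for every $k$ there is a called matrix $A^{(k)}$ such that:

1. $A^{(k)}$ respects $\mathcal B$, and $\mathbf 1^\top A^{(k)}c\le(1+\varepsilon)\mathbf 1^\top c$;
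2. $M\in A^{(k)}(\mathcal B)$ if and only if $k\in\mathcal B$;
3. the answer $\tau(A^{(k)})$ has label $a_k$.

After exchanging input indices $k$ and $M$, it suffices to treat $k=M$. If $c\ne0$, normalize it so that $\mathbf 1^\top c=1$. Round its entries up to multiples of $1/L$, and call the result $\tilde c$.

Start from the empty summary, whose matrix respects $\mathcal B$. Suppose we have reached a summary $\sigma$ of level below $M-1$, with label $a_M$, such that $A_\sigma$ respects $\mathcal B$.

- If $\sigma^+$ has at most eight blocks, move to it. The matrix and the label do not change.
- Otherwise, use the profile with costs $\tilde c|_{\mathcal J}$ and with $\chi_b=1$ exactly when $\operatorname{supp}q_b\subseteq\mathcal B$. Move to a child labeled $a_M$ that suits this profile. The merged blocks belong to the same class, so the new matrix respects $\mathcal B$. By (3), $\mathbf 1^\top A_\sigma\tilde c$ increases by at most $3M/L$.

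After $M-1$ moves, we reach a called matrix $A$ with label $a_M$ and
$$
\mathbf 1^\top Ac\le\mathbf 1^\top A\tilde c\le1+\frac ML+\frac{3M(M-1)}L\le1+\varepsilon .
$$
If $c=0$, the same descent applies and the required cost bound is trivial. The last row of $A$ is $e_M$, which gives property 2. This proves the claim.

We now treat the three errors.

- *False reject.* The output is $\emptyset$, so $a_k=\mathsf{null}$ for some $k$. Hence $\tau(A^{(k)})=\emptyset$, which is a false reject.
- *False alarm.* Here $\mathcal B=\emptyset$ and the output is nonempty, so $a_1\ne\mathsf{null}$. Hence $\tau(A^{(1)})\ne\emptyset$, which is a false alarm.
- *Misclassification.* No $a_k$ is $\mathsf{null}$, and $\mathcal C=\{k:a_k=\mathsf{in}\}$ differs from $\mathcal B$. Choose $k$ in their symmetric difference. The set $\tau(A^{(k)})$ is nonempty and disagrees with $A^{(k)}(\mathcal B)$ at index $M$, which is a misclassification.

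Lemma 2 gives the three bounds.

*Complexity.* We have $|\mathcal Q|\le M^4(L+1)^3$, and there are at most $(1+M|\mathcal Q|)^8$ summaries. Each has at most $36|\mathcal Q|$ children. Since $|\mathcal J|\le33$, each has at most $2^9(L+1)^{33}$ profiles. All these numbers are $(M/\varepsilon)^{O(1)}$.

A summary of level $M-1$ has at most nine distinct rows. The remaining statements follow from Lemma 3, the identity $\Gamma(A\mathbf V)=A\Gamma(\mathbf V)A^\top$, and Proposition 1. ∎

### C. Proof of Proposition 1

Only $E_x^t\le F_x^t$ needs proof. Regard $\phi$ as a function on the cone of positive semidefinite matrices $\Gamma$. Call $\Gamma$ *strict* if no thresholded statistic equals $\lambda$ and the returned minimizer, if there is one, is unique. Near a strict matrix, all matrices in the cone are strict and give the same output.

*Step 1: every $\Gamma$ is a limit of strict matrices with the same output.* Let $\mathcal C=\phi(\Gamma)$, and consider
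$$
(1-\eta)\Gamma+\eta'\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top .
$$
All statistics are continuous and positively homogeneous in $\Gamma$, and $\lambda>0$. For small $\eta>0$, and then small $\eta'>0$, every threshold comparison is therefore strict and has its original outcome. Scaling preserves the order of the scores.

If $\mathcal C\ne\emptyset$, the added term leaves $G_{\mathcal C}$ unchanged. It strictly increases the score of each competitor $\mathcal D\neq\mathcal C$, for the following reasons.

- For $G^{\rm K}$, the increase vanishes only if $\mathbf 1_{\mathcal C}$ is constant on both $\mathcal D$ and $\mathcal D^c$. This would force $\mathcal C=\mathcal D^c$, which is impossible because $|\mathcal C|,|\mathcal D|<M/2$.
- For $G^{\rm J}$, competitors have the same size as $\mathcal C$, so $\mathcal D^c$ meets both $\mathcal C$ and $\mathcal C^c$. For every $j\in\mathcal D^c$, the value $\mathbf 1_{\mathcal C}(j)$ thus differs from the average of $\mathbf 1_{\mathcal C}$ over $\mathcal D^c\setminus\{j\}$. Every term of the maximum increases.

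*Step 2: convex cells.* Both the output and strictness are determined by the signs of finitely many nonconstant affine functions of $\Gamma$. A *cell* is a nonempty set consisting of all positive definite matrices with prescribed nonzero signs. There are finitely many cells. They are open and convex, and their union is dense in the cone.

Take $\mathbf V\in\operatorname{cl}\phi^{-1}(\mathcal E_x(\mathcal B))$ with $I_{\mathcal B}(\mathbf V)<\infty$, and write $\Gamma=\Gamma(\mathbf V)$. By Step 1, continuity and finiteness, $\Gamma\in\operatorname{cl}\mathcal K$ for a cell $\mathcal K$ of strict matrices whose output lies in $\mathcal E_x(\mathcal B)$.

*Step 3: available perturbations.* Let $x_k=\mu(V_k)$ and $X=\operatorname{span}\{x_1,\dots,x_M\}$. Define
$$
\mathcal H_k=\Big\{\int\kappa(\cdot,y)g(y)\,dV_k(y): g\text{ bounded and measurable},\ \int g\,dV_k=0\Big\}.
$$
The space $\mathcal H$ is infinite-dimensional, and its elements are real analytic [18, Sec. 4.4]. They vanish at infinity, being uniform limits of finite combinations of Gaussians.

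Suppose $h\perp\mathcal H_k$. Taking $g=h-\int h\,dV_k$ shows that $h$ is constant $V_k$-almost everywhere. Since $D(V_k\|P_k)<\infty$, the measure $V_k$ has a density. Thus $h$ is constant on a set of positive Lebesgue measure, hence constant everywhere, hence zero. So $\mathcal H_k$ is dense in $\mathcal H$.

It follows that $\mathcal H_k\cap X^\perp$ is dense in $X^\perp$. Indeed, the orthogonal projection $\Pi$ onto the finite-dimensional space $X$ maps $\mathcal H_k$ onto $X$, so it has a linear right inverse $R:X\to\mathcal H_k$. If $h_m\in\mathcal H_k$ converges to $z\in X^\perp$, then $h_m-R\Pi h_m$ lies in $\mathcal H_k\cap X^\perp$ and also converges to $z$.

*Step 4: entering the cell at vanishing extra cost.* Choose $\Gamma'\in\mathcal K$ and vectors $z_1,\dots,z_M\in X^\perp$ with Gram matrix $\Gamma'$. Choose $u_k\in\mathcal H_k\cap X^\perp$ close to $z_k$, and $v_k\in\mathcal H_k$ close to $-x_k/2$. If they are close enough, the matrix
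$$
\Gamma''=\Gamma+\big(\langle u_k,u_l\rangle+\langle x_k,v_l\rangle+\langle v_k,x_l\rangle\big)_{k,l}
$$
is close to $\Gamma'$ and lies in $\mathcal K$.

Let $g_k$ and $g_k'$ be bounded functions representing $u_k$ and $v_k$. For small $r>0$, define the distributions $dV_k^r=(1+rg_k+r^2g_k')\,dV_k$. Then $\mu(V_k^r)=x_k+ru_k+r^2v_k$. Since $u_k\perp X$,
$$
\Gamma(\mathbf V^r)=(1-r^2)\Gamma+r^2\big(\Gamma''+O(r)\big).
$$
For small $r$, this is a proper convex combination of a point of $\operatorname{cl}\mathcal K$ and a point of $\mathcal K$, so it lies in $\mathcal K$.

Moreover, $dV_k^r/dV_k\to1$ uniformly, and $\log(dV_k/dP_k)$ is $V_k$-integrable. Hence $I_{\mathcal B}(\mathbf V^r)\to I_{\mathcal B}(\mathbf V)$.

The rule errs with a positive margin throughout a weak neighborhood of $\mathbf V^r$. For large $n$, so does its version with unbiased estimates. By Lemma 1, the exponent of either version is at most $I_{\mathcal B}(\mathbf V^r)$. Let $r\to0$, and take the infimum over $\mathbf V$ and $\mathcal B$. ∎

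### D. Proof of Proposition 2

Write $\mu_{\rm N}=\mu(f_{\rm N})$ and $\mu_{\rm A}=\mu(f_{\rm A})$. The function
$$
u(x)=\|x-\mu_{\rm A}\|^2-\|x-\mu_{\rm N}\|^2
$$
is affine. By (4), symmetry and continuity, we can fix $\delta$ so that:

- the first quantity in (4) lies in $(0.03,0.04)$, and the other two exceed $0.19$;
- $u(\kappa(\cdot,y))\ge0.03$ on the support of $f_{\rm N}$;
- $u(\kappa(\cdot,y))\le-0.03$ on the support of $f_{\rm A}$.

*Part (i).* Consider the tuple in which one nominal sequence, the *disturbed* one, has distribution $f_+$, and every other sequence has its true distribution. Its cost is $\log2$. With probability at least $1/M$, the random initial index in either algorithm of [7] is an undisturbed nominal sequence. In decreasing order of distance from that sequence come the disturbed sequence, the $s$ outliers, and the undisturbed nominal sequences.

Algorithm 1 of [7] takes as its reference the sequence in position $\lceil M/2\rceil\ge s+2$, which is undisturbed and nominal. The $s$ sequences farthest from it are the disturbed sequence and $s-1$ outliers. The update selects the remaining sequence closest to the pool of the other remaining sequences, and this is again undisturbed and nominal. Every iterate therefore contains the disturbed sequence.

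Algorithm 2 of [7] passes its detection phase and takes the disturbed sequence as its second center. Every other sequence is closer to the first center, so the output is the disturbed sequence alone.

All the comparisons used here are strict. They persist on a weak neighborhood of the tuple for large $n$, and Lemma 1 gives (i).

*Part (ii).* Let $\theta=0.003$. Every $\mathbf V$ in the closure of either misclassification region satisfies $G^{\rm K}_{\mathcal C}\le G^{\rm K}_{\mathcal B}$ for some $\mathcal C\in\mathcal S\setminus\{\mathcal B\}$. Suppose that such a tuple has $I:=I_{\mathcal B}(\mathbf V)\le\theta^2s/16$.

Let $x_k=\mu(V_k)$ and $m_k=\mu(P_k)$. Pinsker's inequality gives
$$
\sum_k\|x_k-m_k\|^2\le\sum_k\|V_k-P_k\|_1^2\le2I .
$$
Since centroids minimize squared distance, $G^{\rm K}_{\mathcal C}\le G^{\rm K}_{\mathcal B}\le2I$.

Let $z_1$ and $z_0$ be the centroids of the $x_k$ over $\mathcal C$ and $\mathcal C^c$, and let $z(k)$ be the centroid of the part containing $k$. The last two bounds give
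$$
\sum_k\|m_k-z(k)\|^2\le8I .
$$
More than $s/2$ nominal indices lie outside $\mathcal C$, so $\|\mu_{\rm N}-z_0\|\le\theta$. Also, some outlier $i$ has $\|\mu_{\rm A}-z(i)\|\le\theta$. Since $\|\mu_{\rm A}-\mu_{\rm N}\|>2\theta$, we must have $z(i)=z_1$.

Since $V_k\ll P_k$ and $u$ is affine, $u(x_k)\ge0.03$ for $k\notin\mathcal B$ and $u(x_k)\le-0.03$ for $k\in\mathcal B$. All the vectors involved lie in the unit ball. Replacing $(\mu_{\rm A},\mu_{\rm N})$ by $(z_1,z_0)$ in the definition of $u$ therefore changes $u(x_k)$ by at most $8\theta<0.03$.

Hence every outlier is strictly closer to $z_1$, and every nominal sequence is strictly closer to $z_0$. As $\mathcal C\ne\mathcal B$,
$$
G^{\rm K}_{\mathcal C}>\sum_{k\in\mathcal B}\|x_k-z_1\|^2+\sum_{k\notin\mathcal B}\|x_k-z_0\|^2\ge G^{\rm K}_{\mathcal B},
$$
which is a contradiction. Thus $F^s_\beta\ge\theta^2s/16$, and (ii) holds with $\gamma=\theta^2/48$. ∎
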